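# Capacitated Network Design with Broadcast Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the multicast network design problem of Bienstock and Bley when every node is a terminal of every commodity. Each commodity then needs only a spanning tree, and we ask how much difficulty is caused by the integrality of the capacities alone.

In the first part we answer this question for $N$ commodities of demand $1/q$ and every fixed total demand $D=N/q$. If $D\le 1$ or $D$ is an integer, a minimum spanning tree is optimal. If $D\in\{3/2,5/2,\dots\}$, the problem is solvable in polynomial time, although its capacity polyhedron has no extended formulation of polynomial size. For every other $D$ it is APX-hard, even with unit costs. With arbitrary demands, three commodities are polynomial and four are APX-hard.

The second part concerns approximation. Routing everything on one minimum spanning tree is optimal within a factor of 2, and the strengthened metric inequalities cannot certify a smaller factor. We derive new valid inequalities and use them to show that an exchange algorithm has ratio 1.847 for equal demands and 1.937 for arbitrary demands.

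**Keywords:** Capacitated Network Design, Spanning Tree Packing, Matroid Parity

**Mathematics Subject Classification:** 90C27, 90C57, 68W25

## 1 Introduction

This paper is about buying integer edge capacities at minimum cost so that several broadcasts can be routed at the same time. A broadcast commodity must reach all nodes along one tree, and it uses its full demand on each edge of that tree.

Bienstock and Bley [BB00] introduced this problem for arbitrary terminal sets. Their hardness results come from Steiner trees, disjoint paths and partitioning. For broadcasts with fixed demands none of these is visible, and it is tempting to put all commodities on a minimum spanning tree. This need not be optimal. For three broadcasts of demand $1/2$ in a triangle, a common tree needs four capacity units, while three different trees need only three. We determine when such savings can be optimized efficiently, and we show how to obtain a guaranteed part of them in general.

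If all demands are $1/q$ and their sum is $D$, the task is to buy a cheapest multigraph whose strength, that is, whose fractional spanning tree packing number, is at least $D$. With real capacities this is the reinforcement problem solved by Cunningham [Cun85]; see [TP24] for recent extensions. We know of no earlier classification or approximation below 2 for integer capacities and general fractional $D$.

Some special cases are familiar. On $n$ nodes and for $1<D\le n/(n-1)$, the feasible multigraphs are the 2-edge-connected ones, for which Christofides' method gives ratio $3/2$ [FJ82]. That method can return one long cycle, which is infeasible for larger $D$. The values $D=3/2$ and $D=6/5$ describe generic rigidity of body-and-hinge frameworks in the plane and in space [Tay89, Whi88]. Our results therefore show that a cheapest rigid choice of hinges can be found efficiently in the plane, and is APX-hard to find in space.

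In the first part of the paper (Sections 3 and 4) we classify all fixed values of $D$. The algorithm is a reduction to weighted linear matroid parity [IK17]. The hardness proof starts from tree augmentation [FJ81, KKL04], as does the proof of Hershkowitz, Klein and Zenklusen [HKZ24] for $k$-edge-connected multigraphs. Its new ingredient is a gadget which, at minimum cost, has room for exactly one commodity to pass through.

In the second part (Sections 5 and 6) we derive inequalities from truncated tree metrics and use them to analyze an approximation algorithm. The algorithm follows Zelikovsky's relative greedy scheme [Zel96], which was applied to tree augmentation in [TZ21].

## 2 The Problem

We write $\mathbb N$ for the non-negative integers and $\mathcal N=\{1,\dots,N\}$.

**Definition 2.1** *(Broadcast network design problem BND)*

*Instance:* a connected graph $G=(V,E)$ with $n\ge2$ nodes, costs $w\in\mathbb N^E$, and positive rational demands $d^1,\dots,d^N$.

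*Problem:* find capacities $y\in\mathbb N^E$ and spanning trees $S^1,\dots,S^N$ such that $\sum_{k:e\in S^k}d^k\le y_e$ for all $e\in E$ and $w^Ty$ is minimum.

A vector $y\in\mathbb N^E$ is **feasible** if such trees exist. The **capacity polyhedron** $\mathcal Q$ is the convex hull of the feasible vectors. We denote the optimal value by $\mathrm{opt}$, the cost of a minimum spanning tree by $\mathrm{mst}$, and the spanning tree polytope by $ST(G)$. Let $d(A)=\sum_{k\in A}d^k$ and $D=d(\mathcal N)$. For a partition $P$ of $V$, let $\delta(P)$ be the set of edges joining different parts.

We use the theorem of Tutte and Nash-Williams [Tut61, NW61]: a multigraph has $N$ edge-disjoint spanning trees if and only if every partition $P$ is crossed by at least $N(|P|-1)$ edges.

**Proposition 2.2**

*(i) Every feasible $y$ satisfies $y\ge\max\{1,D\}\,x$ for some $x\in ST(G)$. Moreover, $\max\{1,D\}\,\mathrm{mst}\le\mathrm{opt}\le\lceil D\rceil\,\mathrm{mst}$.*

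*(ii) If all demands equal $1/q$ for an integer $q$, then $y\in\mathbb N^E$ is feasible if and only if*
$$y(\delta(P))\ge D(|P|-1)\quad\text{for all partitions }P\text{ of }V.\tag{1}$$

**Proof.** In (i), take $x=\chi^{S^1}$ if $D\le1$ and $x=\sum_k(d^k/D)\chi^{S^k}$ otherwise. The upper bound comes from using one minimum spanning tree for all commodities. For (ii), apply the tree packing theorem to the multigraph with $qy_e$ copies of each edge $e$. □

The problem in (ii) depends only on $D$, and we call it $\mathrm{BND}(D)$. It also covers arbitrary demands of sum $D$ if each commodity may be split over several trees. Indeed, a split routing exists exactly when $y\ge Dx$ for some $x\in ST(G)$. This condition implies (1), and it follows from (1) by averaging the trees given by (ii).

Our main results are as follows.

**Theorem 2.3** *Let $D>0$ be a fixed rational number.*

*(i) If $D\le1$ or $D\in\mathbb N$, then $\mathrm{BND}(D)$ is solved by a minimum spanning tree, and $\mathcal Q$ has an extended formulation of polynomial size.*

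*(ii) If $D\in\{3/2,5/2,\dots\}$, then $\mathrm{BND}(D)$ is solvable in polynomial time.*

*(iii) In all other cases there is an $\varepsilon_D>0$ such that approximating $\mathrm{BND}(D)$ within $1+\varepsilon_D$ is NP-hard, even for $w\equiv1$.*

*In cases (ii) and (iii) there are graphs with arbitrarily large $n$ for which every extended formulation of $\mathcal Q$ has $2^{\Omega(n)}$ inequalities.*

**Theorem 2.4** *BND is solvable in polynomial time if $N\le3$, or if all demands are multiples of $1/2$. It is APX-hard for four commodities of demand $1/3$.*

**Theorem 2.5** *BND, with the demands part of the input, has a deterministic polynomial-time approximation algorithm with ratio*

*(i) $\frac12(3+\ln2)<1.847$ if all demands are equal, and*

*(ii) $1+\frac23\left(1+\ln\frac32\right)<1.937$ for arbitrary demands.*

*For arbitrary demands, no ratio below $4/3$ is possible unless P = NP.*

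## 3 Polynomial Cases

Theorem 2.3(i) follows from Proposition 2.2(i). Here $\max\{1,D\}=\lceil D\rceil$, so $\mathcal Q=\lceil D\rceil\,ST(G)+\mathbb R^E_+$. The polytope $ST(G)$ has an extended formulation of polynomial size [Mar91].

For the other polynomial cases, call the demands **pairable** if every $A\subseteq\mathcal N$ can be partitioned into blocks $B$ of size at most two with $\sum_B\lceil d(B)\rceil=\lceil d(A)\rceil$.

We need the following result of Iwata and Kobayashi [IK17]. Suppose the columns of a matrix of full row rank over $GF(2)$ are partitioned into weighted pairs, called lines. A *parity base* is a column basis that is a union of lines. A parity base of minimum weight can be found in polynomial time, if one exists.

**Proposition 3.1** *BND with pairable demands is solvable in polynomial time.*

**Proof.** Let $v_e\in GF(2)^{n-1}$ be the column of $e$ in the incidence matrix of $G$ with one row deleted. Put $\rho=N(n-1)$. For each $t\in\{0,\dots,\rho\}$ with $\rho+t$ even, consider $N$ blocks of $n-1$ coordinates, followed by $t$ further coordinates with unit vectors $u_1,\dots,u_t$. Let $v_{e,k}$ be $v_e$ placed in block $k$. We create the following lines, each with its own copies of the two columns:

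- $\{v_{e,k},v_{e,l}\}$ of weight $w_e\lceil d^k+d^l\rceil$, for $e\in E$ and $k<l$;
- $\{v_{e,k},u_j\}$ of weight $w_e\lceil d^k\rceil$, for $e\in E$, $k\in\mathcal N$ and $j\le t$.

In a parity base, the columns in block $k$ form a spanning tree $S^k$. Rounding up is subadditive, so the capacities needed for these trees cost at most the weight of the base.

Conversely, take an optimal solution and, for each $e$, split $\{k:e\in S^k\}$ as in the definition of pairable demands. Let $t$ be the total number of singletons, and give each singleton its own $u_j$. This yields a parity base of weight $\mathrm{opt}$. Hence the best parity base over all $t$ solves the problem. □

Multiples of $1/2$ are pairable: pair the non-integer demands, leaving at most one over. This proves Theorem 2.3(ii). Demands with $N\le2$ are always pairable. The next lemma completes the positive part of Theorem 2.4.

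**Lemma 3.2** *If $N=3$ and the demands are not pairable, then $\mathrm{opt}=\lceil D\rceil\,\mathrm{mst}$.*

**Proof.** Write $d^k=n_k+r_k$ with $n_k\in\mathbb N$ and $0<r_k\le1$. Only $A=\mathcal N$ can violate pairability. Thus $\lceil r(\mathcal N)\rceil<\lceil r(B)\rceil+1$ for every pair $B$, and so $\lceil r(B)\rceil=\lceil r(\mathcal N)\rceil=:c\le2$.

Put $\pi_k=n_k+c/3$. Then $\pi(A)\le\lceil d(A)\rceil$ for all $A$, with equality for $A=\mathcal N$. Every solution therefore costs at least $\sum_k\pi_kw(S^k)\ge\lceil D\rceil\,\mathrm{mst}$. □

## 4 Hard Cases

In this section $D=N/q>1$ is in lowest terms, $q\ge2$, and all demands are $1/q$. One capacity unit thus carries $q$ commodities. Choose $\ell\in\{1,\dots,q-1\}$ with $\ell N\equiv-1\pmod q$, and put $\varphi=\lceil\ell D\rceil$. Then $q\varphi=\ell N+1$.

### 4.1 Fans

A **fan** with ends $u,v$ has inner nodes $s_1,\dots,s_\ell$ and edges $us_i$ and $s_is_{i+1}$ for $i=1,\dots,\ell$, where $s_{\ell+1}=v$.

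**Lemma 4.1** *A fan can be given integer capacities of sum $\varphi$ with the following property. For any prescribed commodity there is a routing within these capacities in which every commodity connects each inner node to $u$ or $v$, and the prescribed commodity also connects $u$ to $v$.*

**Proof.** Give $s_is_{i+1}$ capacity $\lfloor D\rfloor$ and give $us_i$ capacity
$$a_i=\lceil iD\rceil-\lceil(i-1)D\rceil-\lfloor D\rfloor\in\{0,1\}.$$
These capacities sum to $\varphi$. Let $c_i=q\lceil iD\rceil-iN$. Then $0\le c_i<q$, $c_0=0$, $c_\ell=1$, and
$$c_{i-1}+qa_i=c_i+N-q\lfloor D\rfloor .$$
In particular $c_i<c_{i-1}+qa_i<N$.

We route on $us_i$ and $s_is_{i+1}$ for $i=1,\dots,\ell$ in turn. After step $i$, every commodity will connect each of $s_1,\dots,s_i$ to $u$ or $s_{i+1}$, and a set $C_i$ of $c_i$ commodities will connect $u$ to $s_{i+1}$. Start with $C_0=\emptyset$.

In step $i$, choose a set $A_i$ of $qa_i$ commodities outside $C_{i-1}$ and let them use $us_i$. Choose $C_i\subseteq C_{i-1}\cup A_i$ of size $c_i$. Let $s_is_{i+1}$ be used by $C_i$ and by all commodities outside $C_{i-1}\cup A_i$. Their number is $c_i+N-c_{i-1}-qa_i=q\lfloor D\rfloor$, as the capacity permits.

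The commodities in $C_{i-1}\cup A_i$ now connect $s_i$ to $u$, and all others connect $s_i$ to $s_{i+1}$. So the invariant is maintained. Finally, rename the commodities so that $C_\ell$ consists of the prescribed one. □

### 4.2 Tree Augmentation

Let $R$ be a tree and $L$ a set of further edges on its nodes, called links. A link **covers** the edges of the path in $R$ between its ends. Let $L_e$ be the set of links covering $e$, and assume that no $L_e$ is empty. A **cover** is a set of links that meets every $L_e$.

The graph $G(R,L)$ arises from $R+L$ by replacing each tree edge $e=uv$ with $N-1$ internally disjoint fans with ends $u,v$. Let $\Phi_e$ be the set of all edges in these fans.

**Lemma 4.2**

*(i) Every feasible $y$ on $G(R,L)$ satisfies*
$$y(\Phi)\ge\varphi\quad\text{for every fan }\Phi,\tag{2}$$
$$y(\Phi_e)+y(L_e)\ge(N-1)\varphi+1\quad\text{for every }e\in E(R).\tag{3}$$

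*(ii) Suppose every link covers at most $q$ edges. For each cover $F$ there is a feasible $y$ that equals $\chi^F$ on $L$ and satisfies all inequalities (2) with equality.*

**Proof.** (i) For (2), apply (1) to the partition with the inner nodes of $\Phi$ as singletons and all other nodes in one part.

For (3), take the inner nodes of the fans of $e$ as singletons. The other two parts are the two sides of $R-e$, together with the fans on those sides. Then (1) gives
$$q\,\big(y(\Phi_e)+y(L_e)\big)\ge N\big((N-1)\ell+1\big)=q(N-1)\varphi+1,$$
and (3) follows by integrality.

(ii) Let $H$ be the multigraph on $V(R)$ with $N-1$ copies of each tree edge and $q$ copies of each link in $F$. We first show that $H$ has $N$ edge-disjoint spanning trees.

Let $P$ be a partition of $V(R)$, and let $X$ be the set of tree edges crossing $P$. Call a link of $F$ *internal* if it does not cross $P$. Contract the $|X|+1$ components of $R-X$, and let $F_0$ be a maximal forest of internal links in the contracted graph. It has at least $|P|$ components, so $|F_0|\le|X|+1-|P|$.

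The ends of each internal link are connected in $(R-X)+F_0$. Hence an edge of $X$ that is covered by an internal link is also covered by a link of $F_0$. It follows that $|X|\le q|F_0|+q|F\cap\delta(P)|$. Since $q\le N$, the number of edges of $H$ crossing $P$ is
$$(N-1)|X|+q|F\cap\delta(P)|\ \ge\ N|X|-q|F_0|\ \ge\ N(|P|-1).$$

So the $N$ trees exist, and we assign one to each commodity. Identify the copies of $e$ with the fans of $e$. Apply Lemma 4.1 in each fan, prescribing the commodity whose tree uses that copy, if there is one. Each link of $F$ is used by at most $q$ commodities. Every commodity obtains a connected spanning subgraph of $G(R,L)$, and hence a spanning tree. □

**Corollary 4.3** *Suppose every link covers at most $q$ edges, and let $\tau$ be the minimum size of a cover. For $w\equiv1$ on $G(R,L)$ we have $\mathrm{opt}=(N-1)\varphi|E(R)|+\tau$.*

**Proof.** The upper bound is Lemma 4.2(ii). Given a feasible $y$, take all links of positive capacity, and add one link from $L_e$ for each $e$ with $y(\Phi_e)>(N-1)\varphi$. By (3) this is a cover. By (2) its size is at most $y(E)-(N-1)\varphi|E(R)|$. □

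**Proof of Theorem 2.3(iii).** Now $q\ge3$. We use the construction of Frederickson and JáJá [FJ81], whose links cover at most three edges. Its gap version is due to [KKL04], and we include the short argument.

An instance of three-dimensional matching consists of disjoint sets $W_1,W_2,W_3$ of size $\nu$ and triples $\mathcal C\subseteq W_1\times W_2\times W_3$. By [Pet94] there are constants $B$ and $\eta>0$ for which the following is NP-hard, even if every element lies in at most $B$ triples: distinguish instances with $\nu$ disjoint triples from instances with at most $(1-\eta)\nu$ disjoint triples. We may assume that every element lies in some triple.

Let $R$ have a root $r$ adjacent to all elements. For each triple $t=(t_1,t_2,t_3)$, attach two leaves $a_t,b_t$ to $t_1$ and create the links $a_tb_t$, $a_tt_2$ and $b_tt_3$. The tree has $2\mu$ leaves, where $\mu=|\mathcal C|+\nu$, and every link joins two leaves.

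A perfect matching gives a cover of size $\mu$: take $a_tt_2$ and $b_tt_3$ for its triples, and $a_tb_t$ for all other triples.

Conversely, let $F$ be a cover of size $\mu+j$. Every leaf has positive $F$-degree, and the sum of $\deg_F-1$ over all leaves is $2j$. For each $z\in W_1$, the edge $rz$ is covered, so we can select a triple $t$ with $t_1=z$ such that $a_tt_2$ or $b_tt_3$ is in $F$.

Discard the selected triples for which $a_t$ or $b_t$ has $F$-degree above one. For each remaining triple, both $a_tt_2$ and $b_tt_3$ are in $F$. An element $z\in W_2\cup W_3$ therefore lies in at most $\deg_F(z)$ remaining triples, and we discard all but one of them. At most $2j$ triples are discarded in total, leaving at least $\nu-2j$ disjoint ones.

Thus it is NP-hard to distinguish $\tau\le\mu$ from $\tau\ge\mu+\eta\nu/2$. Since $D$ is fixed and $|E(R)|=O(\nu)$, Corollary 4.3 gives the claim. □

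The case $D=4/3$ completes the proof of Theorem 2.4.

### 4.3 Extended Formulations

We now prove the last assertion of Theorem 2.3, for any $q\ge2$. Let $R$ be a star with $2\nu$ leaves, and let $L$ consist of all pairs of leaves. Then $G(R,L)$ has $n=\Theta(\nu)$ nodes, and each link covers two edges.

Consider the face of $\mathcal Q$ on which (2) and (3) hold with equality. It is the convex hull of the feasible vectors it contains. Each of them has $y(L_e)=1$ for all $e$, so its restriction to $L$ is a perfect matching of the leaves. By Lemma 4.2(ii), every perfect matching occurs.

The face therefore projects onto the perfect matching polytope of $K_{2\nu}$. Every extended formulation of that polytope has $2^{\Omega(\nu)}$ inequalities [Rot17]. An extended formulation of $\mathcal Q$ gives one for this projection with no more inequalities, which proves the assertion. □

## 5 Truncated Tree Inequalities

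For lengths $l\in\mathbb N^E$, let $\pi(l)$ be the length of a shortest spanning tree. For broadcasts, the **strengthened metric inequalities** of [BB00] read $l^Ty\ge\lceil D\pi(l)\rceil$. In the worst case they are no better than the trivial bound $D\cdot\mathrm{mst}$.

**Proposition 5.1** *Fix demands with $D\ge1$. The relaxation given by all strengthened metric inequalities has integrality gap $\lceil D\rceil/D$, taken as a supremum over all graphs and costs.*

**Proof.** The inequality for $l=w$ and Proposition 2.2(i) give the upper bound.

On a cycle with unit costs, the vector $y\equiv D$ satisfies all these inequalities, since for $l\ne0$ we have $l^Ty=D\pi(l)+D\max_el_e\ge D\pi(l)+1$. On the other hand, each spanning tree omits only one edge, so at least $n-N$ edges carry all commodities. Thus $\mathrm{opt}\ge\lceil D\rceil(n-N)$. Now let $n\to\infty$. □

The gap tends to 2 as $D$ decreases to 1. For $D\le1$ or $D>2$, one minimum spanning tree is within a factor $3/2$ of the optimum. From now on we assume $1<D\le2$.

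Call $B\subseteq\mathcal N$ **large** if $d(B)\ge D-1$. One unit of capacity suffices on an edge exactly when a large set of commodities avoids it. We form large groups by the next-fit rule for bin covering [AJKL84].

**Lemma 5.2** *In polynomial time one can partition $\mathcal N$ into $m\ge1$ large groups such that every feasible $y$ satisfies $y\ge(1+1/b)x$ for some $x\in ST(G)$. Here $b=m$ if all demands are equal, and $b=2m$ otherwise.*

**Proof.** If all demands equal $d^1$, put $\alpha_k=1/\lceil(D-1)/d^1\rceil$. Otherwise put $\alpha_k=\min\{1,d^k/(D-1)\}$. In both cases $B$ is large if and only if $\alpha(B)\ge1$.

Scan the commodities and close a group as soon as its $\alpha$-weight reaches 1. At that moment its weight is exactly 1 in the first case, and less than 2 in the second. The remainder has weight less than 1 and is added to the last group. Hence $s:=\alpha(\mathcal N)<b+1$.

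Given a feasible $y$ with trees $S^k$, let $x=\sum_k(\alpha_k/s)\chi^{S^k}$. If $y_e=0$, then $x_e=0$. If $y_e=1$, a large set avoids $e$, so $x_e\le1-1/s\le b/(b+1)$. If $y_e\ge2$, then $(1+1/b)x_e\le2\le y_e$. □

If $m=1$, the lemma gives $\mathrm{opt}\ge\frac32\mathrm{mst}$, and a doubled minimum spanning tree is within $4/3$ of the optimum. So assume $m\ge2$ and put
$$h=m-1,\qquad\beta=1+h/b\le2 .$$
For a spanning tree $S$ and $f\in E$, let $S[f]$ be the path in $S$ between the ends of $f$.

**Theorem 5.3** *For every spanning tree $S$ of $G$ and every $X\subseteq S$, the **truncated tree inequality***
$$\sum_{f\in E}\min\{h,\,|S[f]\cap X|\}\;y_f\ \ge\ \beta|X|\tag{4}$$
*is valid for $\mathcal Q$.*

**Proof.** Let $y$ be feasible, and let $A=\{f:|S[f]\cap X|>h\}$. For $e\in X$, let $c(e)$ be the sum of $y_f$ over all $f\notin A$ with $e\in S[f]$. The left side of (4) equals $h\,y(A)+\sum_{e\in X}c(e)$.

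Let $X_j=\{e\in X:c(e)=j\}$ for $j=0,1$. Deleting $X_0\cup X_1$ from $S$ partitions $V$ into $|X_0|+|X_1|+1$ parts. Every edge $f$ crossing this partition has an edge of $X_0\cup X_1$ on $S[f]$. The capacity across the partition is therefore at most $y(A)+|X_1|$. By Lemma 5.2,
$$y(A)+|X_1|\ge(1+1/b)(|X_0|+|X_1|).$$
Since $h\ge1$, this gives
$$h\,y(A)\ge(h+h/b)|X_0|+(h/b)|X_1|\ge\beta|X_0|+(\beta-1)|X_1| .$$
All other $e\in X$ have $c(e)\ge2\ge\beta$, because $c(e)$ is an integer. Adding $\sum_{e\in X}c(e)$ gives (4). □

Like the tight metric inequalities of Avella, Mattia and Sassano [AMS07] for unicast demands, (4) keeps a metric on the left and raises the right side. For its coefficient vector $l$ we have $\pi(l)=|X|$, so the strengthened metric inequality has right side only $\lceil D|X|\rceil$. With equal demands and $D$ near 1, the right side of (4) can be almost twice as large.

## 6 An Exchange Algorithm

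### 6.1 Exchanges

We keep the groups of Lemma 5.2 and route group $i$ on a tree $S_i$. The algorithm starts with two units on each edge of a minimum spanning tree $S_0$. It then buys additional edges in order to release some of the second units.

A state consists of a family $F$ of additional copies of edges of $G$, a set $U\subseteq S_0$, and spanning trees $S_1,\dots,S_m$ of the multigraph $S_0+F$. We maintain two properties:

- every edge of $U$ lies in all of $S_1,\dots,S_m$;
- every other edge of $S_0+F$ is missing from at least one of them.

Install two units on the edges of $U$ and one unit on all other edges of $S_0+F$. This is feasible because each group is large. Adding up the capacities of parallel copies gives a solution on $G$ of cost
$$\mathrm{mst}+w(U)+w(F).\tag{5}$$
Initially $F=\emptyset$ and $U=S_1=\dots=S_m=S_0$.

An **exchange** for $f\in E$ is a set of at most $h$ pairs $(i,e)$ with $e\in U\cap S_i[f]$, no two of which share a group or an edge. Its **gain** is the total cost of these edges $e$. To perform it, add a new copy $f'$ of $f$ to $F$. Then, for each pair $(i,e)$, replace $S_i$ by $S_i-e+f'$ and remove $e$ from $U$. Both properties are preserved, since $f'$ enters at most $m-1$ trees.

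Let $g(f)$ be the largest gain of an exchange for $f$. Computing it is a weighted bipartite matching problem with a cardinality bound.

**Lemma 6.1** *In every state, each $y\ge0$ that satisfies the inequalities (4) also satisfies $\sum_{f\in E}y_f\,g(f)\ge\beta\,w(U)$.*

**Proof.** Fix a group $i$, and regard $S_i$ as a spanning tree of $G$. Build a network with the following arcs:

- from a source to each $e\in U$, of capacity $\beta$;
- from $e\in U$ to a separate node for $f\in E$ whenever $e\in S_i[f]$, of capacity $y_f$;
- from the node for $f$ to a sink, of capacity $hy_f$.

The smallest cut whose source side meets $U$ in $X$ has capacity
$$\beta|U\setminus X|+\sum_f\min\{h,|S_i[f]\cap X|\}\,y_f,$$
which is at least $\beta|U|$ by (4). So there is a flow that saturates all source arcs. Let $\psi_i(e,f)$ be its value on the arc from $e$ to $f$, or zero if there is no such arc.

For $f$ with $y_f>0$, put $z_f(i,e)=\psi_i(e,f)/(my_f)$. Then
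$$\sum_ez_f(i,e)\le\frac hm\le1,\qquad\sum_iz_f(i,e)\le1,\qquad\sum_{i,e}z_f(i,e)\le h.$$
These are network flow constraints with integer bounds, so $z_f$ is a convex combination of exchanges for $f$. Hence $g(f)\ge\sum_{i,e}w_ez_f(i,e)$, and
$$\sum_fy_fg(f)\ge\frac1m\sum_{i=1}^m\sum_{e\in U}w_e\sum_f\psi_i(e,f)=\beta\,w(U).\qquad\square$$

### 6.2 The Greedy Rule

As long as some edge has $g(f)>w_f$, choose such an edge with minimum $w_f/g(f)$ and perform an exchange of gain $g(f)$. Each step shrinks $U$, so there are at most $n-1$ steps.

**Proof of Theorem 2.5.** By Section 5 we may assume $1<D\le2$ and $m\ge2$. We may also assume $\mathrm{mst}>0$. Let $y$ be optimal, and put $\lambda=w^Ty/\beta$.

In a state with $u=w(U)>0$, Lemma 6.1 gives an edge with $g(f)>0$ and $w_f/g(f)\le\lambda/u$. A step that lowers $w(U)$ from $u$ to $u-g$ therefore buys an edge of cost at most
$$g\min\{1,\lambda/u\}\le\int_{u-g}^u\min\{1,\lambda/\xi\}\,d\xi .$$
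The algorithm cannot stop while $u>\lambda$. At the end we thus have $w(U)=\int_0^{w(U)}\min\{1,\lambda/\xi\}\,d\xi$. Summing these bounds, we get for every $\gamma\ge1$
$$w(U)+w(F)\le\int_0^{\mathrm{mst}}\min\{1,\lambda/\xi\}\,d\xi\le\frac{\mathrm{mst}}\gamma+\lambda\ln\gamma .$$

Take $\gamma=2$ for equal demands and $\gamma=3/2$ otherwise, and let $t=1/b\le1/2$. In both cases $\beta=\gamma-t$, and Lemma 5.2 gives $\mathrm{mst}\le w^Ty/(1+t)$. By (5), the ratio of the algorithm is at most
$$\frac{1+1/\gamma}{1+t}+\frac{\ln\gamma}{\gamma-t}.$$
On $0\le t\le1/2$, the derivative of this expression in $t$ is at most $-\frac23+\ln\gamma/(\gamma-\frac12)^2$, which is negative for both values of $\gamma$. The ratio is therefore at most $1+(1+\ln\gamma)/\gamma$. This proves (i) and (ii).

For the lower bound, take an instance of the NP-complete number partitioning problem, scaled to have sum 1. Use its numbers and one additional number $1/2$ as demands on a triangle with unit costs. Then $D=3/2$ and $\mathrm{opt}\in\{3,4\}$. If some edge has capacity zero, the other two need two units each. So $\mathrm{opt}=3$ exactly when $y\equiv1$ is feasible.

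Each tree avoids exactly one edge of the triangle. Hence $y\equiv1$ is feasible if and only if the demands split into three sets of sum $1/2$, that is, if and only if the original numbers split evenly. □

**Corollary 6.2** *For $\mathrm{BND}(D)$ with $1<D\le2$, adding the inequalities (4) to the strengthened metric inequalities gives a relaxation with integrality gap at most $\frac12(3+\ln2)$.*

**Proof.** Here $b=m=\lfloor D/(D-1)\rfloor\ge2$, so $D\ge1+1/b$. Every point $y$ of the relaxation therefore satisfies $w^Ty\ge D\cdot\mathrm{mst}\ge(1+1/b)\,\mathrm{mst}$. The preceding analysis used only this bound and (4). □

Several questions remain open. The best ratio for arbitrary demands lies between $4/3$ and $1.937$. Our classification does not cover all fixed demand vectors with four or more commodities. It would also be useful to extend Theorem 5.3 to commodities that share a terminal set smaller than $V$.
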